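# When Is the Normal Likelihood Innocuous? Sharp Tail Conditions for Bayesian Double Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Double Machine Learning (BDML) reads a causal effect off the error covariance matrix of a bivariate normal regression. Its appeal is that the prior can be chosen freely, the sample need not be split, and normality is only a working assumption. We determine when these three features are compatible. For every homoskedastic error distribution with finite variance, and for three classes of priors, we find exactly which contraction rates of the nuisance posterior guarantee a Bernstein–von Mises theorem. The familiar rate $o(n^{-1/4})$ always suffices for ridge-type priors. It suffices for all log-concave priors if and only if the error tails are $O(x^{-4})$, and for all priors if and only if the errors are sub-Gaussian. With Student-$t_q$ errors the three critical rates are $n^{-1/4}$, $n^{-1/\min(q,4)}$ and $n^{-1/4-1/(2q)}(\log n)^{1/2-1/q}$. In a fixed-effects example, a spike-and-slab posterior contracts faster than $n^{-1/4}$ under both normal and Student errors. Its credible intervals have correct limiting coverage in the first case and zero limiting coverage in the second.

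## 1 Introduction

Earnings, sales and medical spending have distributions that are far from normal. Applied researchers fit normal likelihoods to such data anyway, and with a few controls they are entitled to do so. The resulting estimator is least squares, and under homoskedasticity its usual interval needs only finite variances. With many controls, least squares gives way to regularization, and the role of normality has to be examined again.

DiTraglia and Liu (2025) propose Bayesian Double Machine Learning (BDML) for this setting. BDML regresses the outcome and the treatment jointly on the controls and recovers the causal effect from the posterior of the error covariance matrix. They make three arguments in its favor:

- It accommodates the full range of Bayesian priors.
- It marginalizes over the nuisance parameters, and so can do without the cross-fitting used in Frequentist Double Machine Learning (FDML).
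- Its normal likelihood is harmless when the errors are not normal.

Their Bernstein–von Mises (BvM) theorem treats a ridge prior with known structural variances and $o(\sqrt n)$ controls.

This paper asks whether one can rely on all three arguments at once. Cross-fitting provides the benchmark. It turns any nuisance estimator with error $o_p(n^{-1/4})$ into valid inference, whatever the tails of the errors. We call a contraction rate *safe* for a class of priors if the BvM theorem holds for every prior in the class whose nuisance posterior attains that rate. Which rates are safe, and how does the answer depend on the errors?

We give a necessary and sufficient condition for three classes of priors and every homoskedastic error law with finite variance. Table 1 summarizes its consequences.

| Class of priors | Every rate $o(n^{-1/4})$ is safe if and only if the errors have | Critical rate with $t_q$ errors, $q>2$ |
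|---|---|---|
| Gaussian or hierarchical ridge | finite variance (always) | $n^{-1/4}$ |
| Log-concave | tails of order at most $x^{-4}$ | $n^{-1/\min(q,4)}$ |
| Unrestricted | sub-Gaussian tails | $n^{-\frac14-\frac1{2q}}(\log n)^{\frac12-\frac1q}$ |

*Table 1. With $t_q$ errors, a rate is safe exactly when it is of smaller order than the critical rate.*

The first row confirms the robustness claim of DiTraglia and Liu for the coefficient priors they use, with unknown variances and any number of controls, provided the posterior contracts at rate $o(n^{-1/4})$. The other rows show that this robustness depends on the prior. A more flexible posterior can find the observations with large errors and move slightly toward them. The movement is too small to spoil the contraction rate but large enough to shift the error covariance.

Our work is closest to Walker (2025), on whose theorem DiTraglia and Liu build. He allows non-normal errors and assumes both an $o(n^{-1/4})$ contraction rate and uniform negligibility of two multiplier empirical processes. Any interaction between the prior and the error tails is contained in the second assumption, which is verified prior by prior. Other sufficient conditions for semiparametric BvM theorems appear in de Jonge and van Zanten (2013), Castillo and Rousseau (2015), Ray and van der Vaart (2020) and Rosa (2026). On the frequentist side, Chen, Syrgkanis and Austern (2022) replace cross-fitting by a stability condition. To our knowledge, no earlier result gives a necessary and sufficient condition linking the error tails, the class of priors and the contraction rate.

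We also draw on work in learning theory. Controlling overfitting through an exponential moment of a localized prior is a PAC-Bayesian idea (Catoni, 2007). Russo and Zou (2016) give related bounds for sub-Gaussian data, and Jiao, Han and Weissman (2017) for heavier tails. Given these ideas, sufficiency under sub-Gaussian errors is the easy end of our result. The contribution is the exact classification, including the converses. Our bound for log-concave priors uses the self-concordance inequality of Bubeck and Eldan (2015). Finally, Kleijn and van der Vaart (2006), Grünwald and van Ommen (2017) and Han and Wellner (2019) study how misspecified or heavy-tailed errors affect estimation of the regression function. We take good estimation as given and ask whether inference follows.

Section 2 sets out the model, and Section 3 isolates the overfitting bias. Section 4 describes BDML with a general prior. Section 5 contains the main result and Section 6 the fixed-effects example. All proofs are in Appendix A.

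## 2 The Model

The structural model is $Y_i=\alpha^*D_i+g^*(X_i)+\varepsilon_i$. Its reduced form is

$$
Y_i=\ell^*(X_i)+U_i,\qquad D_i=m^*(X_i)+V_i,\qquad U_i=\varepsilon_i+\alpha^*V_i ,
$$

where $\ell^*=\alpha^*m^*+g^*$. The errors $\varepsilon_i$ and $V_i$ are uncorrelated, with variances $\sigma_\varepsilon^2$ and $\sigma_V^2$. If $\Sigma^*$ denotes the covariance matrix of $(U_i,V_i)$, then $\alpha^*=\Sigma^*_{12}/\Sigma^*_{22}$.

We treat the controls as fixed. They, and the functions $\ell^*$ and $m^*$, may change with $n$. Write $W=[Y\;\,D]$ and $E=[U\;\,V]$, and let $f$ be the $n\times2$ matrix with rows $(\ell(X_i),m(X_i))$. Then $W=f^*+E$. In a linear model $f=X[\delta\;\,\gamma]$.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

## 3 Overfitting Bias

It is convenient to standardize. Let

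$$
A=\begin{bmatrix}1/\sigma_\varepsilon&-\alpha^*/\sigma_\varepsilon\\0&1/\sigma_V\end{bmatrix},\qquad e=EA',\qquad u=(f-f^*)A',\qquad \tilde\alpha=\sqrt n\,\frac{\sigma_V}{\sigma_\varepsilon}(\alpha-\alpha^*).
$$

The rows of $e$ are $e_i'=(\varepsilon_i/\sigma_\varepsilon,\,V_i/\sigma_V)$ and have identity covariance. We write $e^{(j)}$ and $u^{(j)}$ for columns. The quantity $\|u\|/\sqrt n$ is equivalent to the empirical $L_2$ error of $(\ell,m)$.

For a given $f$, regress $Y-\ell$ on $D-m$. The standardized slope is $\{G_n+b(u)\}\big/\{\|e^{(2)}-u^{(2)}\|^2/n\}$, where

$$
G_n=\frac{\langle e^{(1)},e^{(2)}\rangle}{\sqrt n},\qquad 
b(u)=\frac{\langle u^{(1)},u^{(2)}\rangle-\langle e^{(1)},u^{(2)}\rangle-\langle e^{(2)},u^{(1)}\rangle}{\sqrt n}. \tag{1}
$$

Here $G_n$ is the sampling error that would remain if $f^*$ were known. Suppose $\|u\|\le\sqrt n\,r$. The first term of $b$ is regularization bias, and is at most $\sqrt n\,r^2$. The other two terms are overfitting bias.

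An estimate computed from the same data can have $u^{(1)}$ proportional to $e^{(2)}$, which makes the overfitting bias of order $\sqrt n\,r$. Under cross-fitting, each fold contributes a term with conditional mean zero and variance $O(r^2)$. Plugging in therefore needs $r=o(n^{-1/2})$ in the worst case, whereas cross-fitting needs only $r=o(n^{-1/4})$ (Chernozhukov et al., 2018). Our task is to place marginalization between these two.

## 4 BDML with a General Prior

The likelihood depends on $(\ell,m)$ only through $f$. We therefore take a prior to be a probability measure $\Pi_n$ on $\mathbb R^{n\times2}$. It may depend on the controls but not on $W$.

**Algorithm 1 (BDML; DiTraglia and Liu, 2025).**

1. Model the rows of $W-f$ as iid $\text{Normal}(0,\Sigma)$.
2. Take independent priors $f\sim\Pi_n$ and $\Sigma\sim\text{Inverse-Wishart}(\nu_0,\Sigma_0)$.
3. Report the posterior of $\alpha=\Sigma_{12}/\Sigma_{22}$.

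Put $N=n+\nu_0$ and $S(u)=A\Sigma_0A'+(e-u)'(e-u)$. Given $f$, the posterior of $A\Sigma A'$ is $\text{Inverse-Wishart}(N,S(u))$. The standard properties of this distribution give

$$
\Pi_n(du\mid W)\propto e^{L(u)}\,\Pi_n(du),\qquad L(u)=-\frac N2\log\frac{\det S(u)}{\det S(0)}, \tag{2}
$$

$$
\tilde\alpha\mid u,W\ \sim\ \sqrt n\,\frac{S_{12}(u)}{S_{22}(u)}+\sqrt{\frac nN}\,\frac{\{\det S(u)\}^{1/2}}{S_{22}(u)}\;t_N . \tag{3}
$$

We study three classes of priors, allowing degenerate distributions in each.

- **Ridge-type priors, $\mathsf R$.** This class contains every Gaussian prior. It also contains the hierarchical priors under which, given $\tau=(\tau_1,\tau_2)$, the columns of $f$ are independent $\text{Normal}(0,\tau_jK_j)$. The matrices $K_j$ and the hyperprior on $\tau$ are arbitrary. The choice $K_j=XX'$ gives the coefficient priors of DiTraglia and Liu.
- **Log-concave priors, $\mathsf L$.** Examples are Laplace and elastic-net priors with fixed hyperparameters, and their restrictions to convex sets.
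- **All priors, $\mathsf A$.**

## 5 Asymptotic Properties

### 5.1 Assumptions

**Assumption 1 (Errors).** The pairs $(\varepsilon_i,V_i)$ are iid. Their distribution and $\alpha^*$ do not depend on $n$. Moreover $\mathbb E V_i=0$, $\mathbb E[\varepsilon_i\mid V_i]=0$ and $\mathbb E[\varepsilon_i^2\mid V_i]=\sigma_\varepsilon^2$, with $0<\sigma_\varepsilon^2,\sigma_V^2<\infty$.

This gives $G_n\to_d\text{Normal}(0,1)$. If $f^*$ were known, the normal likelihood would therefore yield valid intervals. Any failure below comes from learning $f$.

**Assumption 2 (Covariance Prior).** The constant $\nu_0>1$ and the positive definite matrix $\Sigma_0$ are fixed.

**Assumption 3 (Contraction at Rate $r_n$).** The sequence $r_n>0$ tends to zero, and $\Pi_n(\|u\|\le\sqrt n\,r_n\mid W)\to_p1$.

Assumptions 1 and 2 are maintained throughout. We say that *the BvM theorem holds* if

$$
\big\|\Pi_n(\tilde\alpha\in\cdot\mid W)-\text{Normal}(G_n,1)\big\|_{TV}\to_p0 .
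$$

In that case equal-tailed credible intervals have correct limiting coverage.

**Definition 1 (Safe rate).** A sequence $r_n\to0$ is *safe* for a class of priors if the BvM theorem holds for every sequence of priors in the class that satisfies Assumption 3.

The errors will enter only through the Mahalanobis length $Z_i=\|e_i\|$ and its tail function $T(x)=P(Z_i>x)$. Note that $\mathbb EZ_i^2=2$.

### 5.2 Prior Properties

The ability of a prior $\mu$ to fit a noise vector $z$ is measured by

$$
\Psi_\mu(z)=\log\int e^{\langle z,\zeta\rangle}\mu(d\zeta).
$$

For a log-concave prior and noise with tails of order $x^{-4}$, this is on average at most a multiple of the squared radius of the support.

**Lemma 1 (Log-concave priors).** *Let $\mu$ be a log-concave probability measure on $\{\zeta\in\mathbb R^n:\|\zeta\|\le\rho\}$. Let $z_1,\dots,z_n$ be iid with $\mathbb Ez_i^2\le1$ and $P(|z_i|>x)\le\Lambda^2x^{-4}$ for all $x>0$. Then, for an absolute constant $C$,*

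$$
\mathbb E\,\Psi_\mu(z-\mathbb Ez)\le C(1+\Lambda)\rho^2 .
$$

The next lemma goes in the other direction. It shows that two familiar priors can fit the noise on a set $J$ of coordinates without knowing $J$ in advance. We write $\text{SS}(\pi,v)$ for the spike-and-slab law that is zero with probability $1-\pi$ and $\text{Normal}(0,v)$ otherwise.

**Lemma 2 (Priors that fit outliers).** *Let $z\in\mathbb R^k$, and let $z_J\ne0$ be its restriction to a set $J$ of coordinates. Let $\mu$ be the law of $k$ iid variables, conditioned on $\|\zeta\|\le\rho$.*

*(i) If the variables are $\text{SS}(\pi,v)$ with $\pi\le1/2$ and $8v|J|\le\rho^2$, then*

$$
\Psi_\mu(z)\ge\frac{\rho\|z_J\|}2-\frac{\rho^2}{8v}-|J|\log\frac1\pi-2\pi k-\log2 .
$$

*(ii) If they have density $\frac\lambda2e^{-\lambda|t|}$, with $16k\le\lambda^2\rho^2$ and $|z_i|\ge2\lambda$ on $J$, then $\Psi_\mu(z)\ge\rho\|z_J\|/4-\log2$.*

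### 5.3 Posterior Properties

Let $\widehat\Omega=NS(0)^{-1}$ and

$$
\mathcal E_n=\big\{\|\widehat\Omega-I\|_{op}\le1/10,\ \|e\|^2\le3n\big\}.
$$

By the law of large numbers, $P(\mathcal E_n)\to1$.

**Lemma 3 (Expansions).**

*(i) On $\mathcal E_n$, $\ |L(u)-\mathrm{tr}(\widehat\Omega e'u)|\le26\|u\|^2$ whenever $\|u\|\le\sqrt n/12$.*

*(ii) If $R_n=o(\sqrt n)$, then uniformly over $\|u\|\le R_n$ the location in (3) is $\{1+o_p(1)\}\{G_n+b(u)+o(1)\}$ and the scale is $1+o_p(1)$.*

Thus the posterior of $\tilde\alpha$ is approximately a mixture of normals displaced by $b(u)$. The matrix $e'u$ governs both the displacement and the posterior weights.

**Proposition 1 (A sufficient condition).** *Suppose $\Pi_n$ is concentrated on $\|u\|\le R_n$, where $R_n^2=o(\sqrt n)$. Suppose also that, for $j,l\in\{1,2\}$ and both signs,*

$$
\log\int\exp\big(\pm4\langle e^{(j)},u^{(l)}\rangle\big)\,\Pi_n(du)\le o_p(\sqrt n). \tag{4}
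$$

*Then the BvM theorem holds.*

### 5.4 Bernstein–von Mises Theorem

Let $\psi_r(x)=\big(\mathbb E[\min(1,r^2Z_i^2)\,1\{Z_i>x\}]\big)^{1/2}$. Define one index for each class:

$$
\kappa_{\mathsf R}(r)=r^2,\qquad 
\kappa_{\mathsf L}(r)=\sup_{0<x\le1/r}r^2x^2\sqrt{T(x)},
$$

$$
\kappa_{\mathsf A}(r)=\sup_{0<x\le1/r}\ \min\left\{\frac{r^2x^2}{1-\log T(x)},\ \psi_r(x)\right\}.
$$

The minimum is zero when $T(x)=0$. The following is our main result.

**Proposition 2 (Exact characterization of safe rates).** *Let $\mathsf C$ be $\mathsf R$, $\mathsf L$ or $\mathsf A$. A sequence $r_n\to0$ is safe for $\mathsf C$ if and only if*

$$
\sqrt n\,\kappa_{\mathsf C}(r_n)\to0 .
$$

No regularity of $T$ is required, and no moment beyond the second.

**Corollary 1 (The $n^{-1/4}$ rule).** *Every sequence $r_n=o(n^{-1/4})$ is safe for $\mathsf R$. Every such sequence is safe for $\mathsf L$ if and only if $T(x)=O(x^{-4})$. Every such sequence is safe for $\mathsf A$ if and only if $\varepsilon_i$ and $V_i$ are sub-Gaussian.*

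**Corollary 2 (Critical rates).** *Suppose $T(x)\asymp x^{-q}$ as $x\to\infty$, with $q>2$. Then $r_n$ is safe for $\mathsf L$ if and only if $r_n=o(n^{-1/\min(q,4)})$, and safe for $\mathsf A$ if and only if*

$$
r_n=o\Big(n^{-\frac14-\frac1{2q}}(\log n)^{\frac12-\frac1q}\Big).
$$

*If instead $-\log T(x)\asymp x$, then $r_n$ is safe for $\mathsf A$ if and only if $r_n=o\big(n^{-1/4}(\log n)^{-1/2}\big)$.*

**Remark 1 (Intuition).** A sparse prior pays about $\log n$ in log probability to select an observation. If that observation has error $x$, moving the fit by $(\log n)/x$ recovers the cost in log likelihood. The move adds about $\log n$ to $e'u$, but only $(\log n)^2/x^2$ to $\|u\|^2$. About $\sqrt n/\log n$ such moves displace $\alpha$ by one standard error. With tail index $q$, that many errors exceed $x\asymp(\sqrt n\log n)^{1/q}$, which gives the rate for $\mathsf A$.

**Remark 2 (Scope).** The converses are statements about classes. They use spike-and-slab or Laplace priors on observation-specific effects, truncated to a ball. They do not say that every prior in the class fails, and we do not determine the threshold for a prescribed design matrix. The sufficiency statements take Assumption 3 as given, just as FDML theory takes the rate of the learner as given.

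## 6 A Fixed-Effects Example

Neither truncation nor high leverage is essential to the failure. We show this in a linear model in which the contraction rate is derived rather than assumed.

Fix $q\ge3$ and $0<a<1/q$. Choose $\vartheta$ in the nonempty interval

$$
\frac{1+2a}{2(q+2)}<\vartheta<\frac1{2q}.
$$

The sample consists of $p$ groups of common size $s\asymp n^a$, and $X_i$ is the vector of group dummies. Thus $p=o(n)$ and every leverage tends to zero. Let $\alpha^*=\sigma_\varepsilon=\sigma_V=1$ and $\delta^*=\gamma^*=0$. The prior fixes $\delta$ at its true value and takes

$$
\gamma_1,\dots,\gamma_p\ \sim\ \text{iid }\text{SS}\big(s\,n^{-q\vartheta},\ n^{-2\vartheta}\log^2n\big).
$$

**Proposition 3 (One prior, two error laws).** *Let $\varepsilon_i$ and $V_i$ be independent, and either both standard normal or both Student-$t_q$ scaled to unit variance.*

*(i) In both cases Assumption 3 holds with some $r_n=o(n^{-1/4})$.*

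*(ii) With normal errors the BvM theorem holds.*

*(iii) With Student errors, $\Pi_n(\alpha-\alpha^*>n^{-q\vartheta}/4\mid W)\to_p1$. Hence the coverage of every equal-tailed credible interval of fixed level tends to zero.*

Since $q\vartheta<1/2$, the bias in (iii) dominates the standard error. Since $q$ can be arbitrarily large, no finite number of moments excludes it. The result is asymptotic, and for large $q$ the divergence is slow.

## A Proofs

We use the following known facts.

- **(F1)** Log-concavity is preserved by affine maps, exponential tilting and conditioning on convex sets (Prékopa, 1973).
- **(F2)** A real log-concave variable with standard deviation $\sigma$ has third central moment at most $2\sigma^3$ in absolute value (Bubeck and Eldan, 2015).
- **(F3)** If $P(|z|>x)\le\exp(1-x^2/s^2)$ for all $x>0$, then $\mathbb E\exp\{t(z-\mathbb Ez)\}\le\exp(Cs^2t^2)$ for all $t$, with $C$ absolute (Vershynin, 2018, Sections 2.5–2.6).
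- **(F4)** For uncorrelated, mean-zero $\eta_1,\dots,\eta_n$, we have $\mathbb E\max_k(\sum_{i\le k}\eta_i)^2\le(\log_24n)^2\sum_i\mathbb E\eta_i^2$ (the Rademacher–Menshov inequality).

### Proof of Lemma 1

Let $w=z-\tilde z$, where $\tilde z$ is an independent copy of $z$. The $w_i$ are independent and symmetric, with $\mathbb Ew_i^2\le2$ and $P(|w_i|>x)\le32\Lambda^2x^{-4}$. Integrating the tail gives

$$
\mathbb E[w_i^2\,1\{|w_i|>x\}]\le64\Lambda^2/x^2 .
$$

Because $\Psi_\mu$ is convex and $\Psi_\mu(0)=0$,

$$
\mathbb E\Psi_\mu(z-\mathbb Ez)\le\mathbb E\Psi_\mu(w)\le\sum_i\mathbb E[w_i\,\partial_i\Psi_\mu(w)].
$$

Tilt $\mu$ by the vector $w$ with its $i$th entry replaced by $t$. Let $a_i(t)$ and $\sigma_i(t)$ be the resulting mean and standard deviation of $\zeta_i$. Then $\partial_i\Psi_\mu(w)=a_i(w_i)$ and $a_i'=\sigma_i^2$. The support condition gives

$$
\sum_i\{a_i(w_i)^2+\sigma_i(w_i)^2\}\le\rho^2. \tag{A.1}
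$$

Coordinates that are constant under $\mu$ contribute zero to the expectation, so we omit them. For the others, $(\sigma_i^2)'$ is the third central moment. Hence (F1) and (F2) give $|(1/\sigma_i)'|\le1$.

Let $s_i=\sigma_i(0)$, which is independent of $w_i$, and let $\bar s_i=\min(s_i,1)$. The Lipschitz bound yields $\sigma_i(t)\ge\bar s_i/(1+|t|)$. By Jensen's inequality $\mathbb E(1+|w_i|)^{-2}\ge1/6$, so (A.1) implies

$$
\sum_i\mathbb E\bar s_i^2\le6\rho^2. \tag{A.2}
$$

We now split each term according to the event $B_i=\{|w_i|s_i\le1/2\}$. By symmetry, $\mathbb E[w_ia_i(0)1_{B_i}]=0$. On $B_i$ we have $\sigma_i(t)\le2s_i$ for $|t|\le|w_i|$, and therefore

$$
w_i\{a_i(w_i)-a_i(0)\}\le4w_i^2s_i^2\le1 .
$$

It follows that $\sum_i\mathbb E[w_ia_i(w_i)1_{B_i}]\le8\sum_i\mathbb E\bar s_i^2\le48\rho^2$.

On the complement,

$$
\mathbb E[w_i^21_{B_i^c}\mid s_i]\le\min(256\Lambda^2s_i^2,\,2)\le(256\Lambda^2+2)\bar s_i^2 .
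$$

The Cauchy–Schwarz inequality, (A.1) and (A.2) now bound $\sum_i\mathbb E[w_ia_i(w_i)1_{B_i^c}]$ by $\{6(256\Lambda^2+2)\}^{1/2}\rho^2$. ∎

### Proof of Lemma 2

Let $\nu$ be the unconditioned product law. Put $\zeta^0=\rho z_J/(2\|z_J\|)$, and let $K$ be the centered ball of radius $\rho/2$. Then

$$
e^{\Psi_\mu(z)}\ge\int_{\zeta^0+K}e^{\langle z,\zeta\rangle}\,\nu(d\zeta),\qquad \langle z,\zeta^0\rangle=\rho\|z_J\|/2 .
$$

We use the fact that $\int_Ke^{\langle y,\zeta\rangle}\nu'(d\zeta)\ge\nu'(K)$ for every symmetric measure $\nu'$ and every $y$.

(i) The nonzero coordinates are exactly $J$ with probability at least $\pi^{|J|}e^{-2\pi k}$. Given this event, $\zeta$ is Gaussian with $\mathbb E\|\zeta\|^2\le\rho^2/8$, so $K$ has probability at least $1/2$. Shifting the Gaussian density by $\zeta^0$ multiplies it by $\exp\{-\rho^2/(8v)\}$ and by the exponential of a linear function. The bound follows.

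(ii) Again $\mathbb E\|\zeta\|^2=2k/\lambda^2\le\rho^2/8$, so $\nu(K)\ge1/2$. Shifting by $\zeta^0$ multiplies the density by at least $\exp(-\lambda\|\zeta^0\|_1)$. Finally, $\lambda\|\zeta^0\|_1\le\langle z,\zeta^0\rangle/2$ because $|z_i|\ge2\lambda$ on $J$. ∎

### Proof of Lemma 3

Let $\Delta=S(u)-S(0)=u'u-e'u-u'e$.

(i) We have $\|\Delta\|\le4\sqrt n\|u\|$. The eigenvalues $x_1,x_2$ of $S(0)^{-1}\Delta$ are real and satisfy $|x_j|\le5\sqrt n\|u\|/N<1/2$. Now

$$
L(u)=-\frac N2\sum_j\log(1+x_j),\qquad -\frac N2\sum_jx_j=\mathrm{tr}(\widehat\Omega e'u)-\tfrac12\mathrm{tr}(\widehat\Omega u'u).
$$

The claim follows from $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$.

(ii) We have $S(u)/n\to_pI$ uniformly, and $S_{12}(u)/\sqrt n=G_n+b(u)+O(n^{-1/2})$. Substitute these into (3). ∎

### Proof of Proposition 1

Let $\Gamma(u)=\max_{j,l}|\langle e^{(j)},u^{(l)}\rangle|$. By (4), $\log\int e^{4\Gamma}d\Pi_n=o_p(\sqrt n)$. Jensen's inequality then gives $\int\Gamma\,d\Pi_n=o_p(\sqrt n)$.

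On $\mathcal E_n$, Lemma 3(i) gives $|L|\le3\Gamma+26R_n^2$. A second use of Jensen's inequality shows that $\log\int e^Ld\Pi_n\ge-o_p(\sqrt n)$. Hence, for each $\eta>0$,

$$
\Pi_n(\Gamma>\eta\sqrt n\mid W)\le e^{-\eta\sqrt n}\,\frac{\int e^{\Gamma+L}d\Pi_n}{\int e^Ld\Pi_n}\le e^{-\eta\sqrt n+o_p(\sqrt n)}\to_p0 .
$$

Since $|b|\le(2\Gamma+R_n^2)/\sqrt n$, the displacement $b(u)$ tends to zero in posterior probability. Also $G_n=O_p(1)$, and $t_N$ converges to the standard normal in total variation. Lemma 3(ii) completes the proof. ∎

### Proof of Proposition 2: sufficiency

Write $r=r_n$, $\rho=\sqrt n\,r$ and $\kappa=\kappa_{\mathsf C}(r)$. Since $T(1)>0$, taking $x=1$ shows that $\kappa\ge cr^2$ for each class. The hypothesis therefore gives $\rho^2\le Cn\kappa=o(\sqrt n)$.

Conditioning the prior on a non-random set whose posterior probability tends to one changes the posterior by $o_p(1)$ in total variation. It is thus enough to verify Proposition 1 after such a conditioning.

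**Class $\mathsf A$.** Condition on $\|u\|\le\rho$. The inequality $\sqrt t\,(1-\log t)\le2$ holds on $(0,1]$. Taking $x=1/r$ in the definition of $\kappa$ therefore gives

$$
\psi_r(1/r)=\sqrt{T(1/r)}\le2\kappa .
$$

In particular $nT(1/r)\to0$, so $\max_iZ_i\le1/r$ with probability tending to one.

Let $M=\inf\{x\ge0:\psi_r(x)\le2\kappa\}$. Then $M\le1/r$, and $\psi_r(M)\le2\kappa$ by right-continuity. For $0<x<M$ the first entry of the minimum defining $\kappa$ must be at most $\kappa$. That is,

$$
T(x)\le\exp(1-r^2x^2/\kappa),\qquad 0<x<M .
$$

When $\max_iZ_i\le1/r$ we can write $e^{(j)}=z+\bar z$, where

$$
z_i=e_{ij}1\{Z_i\le M\},\qquad \bar z_i=e_{ij}1\{M<Z_i\le1/r\}.
$$

By (F3) with $s^2=\kappa/r^2$, independence and Fubini's theorem,

$$
\mathbb E\int\exp\big(\pm4\langle z-\mathbb Ez,u^{(l)}\rangle\big)\,d\Pi_n\le\exp(Cn\kappa).
$$

Next, $\mathbb E\|\bar z\|^2\le4n\kappa^2/r^2$ and $|\mathbb Ez_i|\le\mathbb E[Z_i1\{Z_i>M\}]\le2\kappa/r+2r$. Hence, uniformly over the ball,

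$$
|\langle\bar z+\mathbb Ez,u^{(l)}\rangle|\le\rho\,(\|\bar z\|+\|\mathbb Ez\|)=O_p(n\kappa).
$$

Markov's inequality now gives (4).

**Class $\mathsf L$.** Condition on $\|u\|\le\rho$, which preserves log-concavity. Put $\Lambda=\kappa/r^2$, so that $T(x)\le\Lambda^2x^{-4}$ for $x\le1/r$. In particular $nT(1/r)\le n\kappa^2\to0$. With probability tending to one, $e^{(j)}$ therefore equals the vector $z$ with entries $z_i=e_{ij}1\{Z_i\le1/r\}$. These entries satisfy the conditions of Lemma 1, and $|\mathbb Ez_i|\le2r$.

Let $\mu$ be the prior law of $\pm4u^{(l)}$, and let $\bar\zeta$ be its mean. The variable $\Psi_\mu(z-\mathbb Ez)-\langle z-\mathbb Ez,\bar\zeta\rangle$ is nonnegative by Jensen's inequality. By Lemma 1 its expectation is at most $C(1+\Lambda)\rho^2=O(n\kappa)$. The linear term is $O_p(\rho)$, and restoring $\mathbb Ez$ changes $\Psi_\mu$ by at most $8\rho^2$. Thus $\Psi_\mu(z)=O_p(n\kappa+\rho)=o_p(\sqrt n)$, which is (4).

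**Class $\mathsf R$.** We work with $h=\mathrm{vec}(f-f^*)$, whose norm is equivalent to $\|u\|$. Let $\Pi^\tau$ be its Gaussian law given $\tau$. For a Gaussian prior, $\tau$ takes a single value. Define

$$
\mu_\tau(dh)\propto e^{-\|h\|^2/2}\,\Pi^\tau(dh),\qquad \mu_\tau=\text{Normal}(a_\tau,H_\tau),\qquad 0\preceq H_\tau\preceq I .
$$

*Step 1: bounds that are uniform in $\tau$.* Let $\xi$ be any of the four vectors $(U,0)$, $(V,0)$, $(0,U)$, $(0,V)$. We claim that, for non-random $R>0$,

$$
\sup_{\tau:\,\mathrm{tr}H_\tau\le R^2}\xi'H_\tau\xi=O_p(R^2),\qquad \sup_{\tau:\,\|a_\tau\|\le R}|\xi'a_\tau|=O_p(R\log n). \tag{A.3}
$$

For a single Gaussian prior this follows from second moments. In the hierarchical case $H_\tau$ is block diagonal. The $j$th blocks of $H_\tau$ and $a_\tau$ are

$$
\tau_jK_j(I+\tau_jK_j)^{-1}\qquad\text{and}\qquad-(I+\tau_jK_j)^{-1}f^{*(j)} .
$$

The first increases with $\tau_j$. All blocks with trace at most $R^2$ are therefore dominated by one non-random matrix with trace at most $R^2$. This proves the first bound.

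For the second, let $\tau^0$ be the least $\tau_j\ge0$ at which the block of $a_\tau$ has norm at most $R$. Work in an eigenbasis of $K_j$. Passing to $\tau_j\ge\tau^0$ multiplies the coordinate with eigenvalue $\lambda$ by $(1+\tau^0\lambda)/(1+\tau_j\lambda)$. This factor lies in $[0,1]$ and decreases in $\lambda$. Summation by parts bounds the supremum by the largest absolute partial sum at $\tau^0$, with eigenvalues in increasing order. The terms of that sum are uncorrelated, so (F4) applies. Both bounds extend to linear combinations of the four vectors with bounded coefficients.

*Step 2: what contraction implies about $\tau$.* Put $\Omega=\Sigma^{-1}\otimes I_n$. Given $(\tau,\Sigma)$, the posterior of $h$ is proportional to

$$
\exp\big\{h'\Omega\,\mathrm{vec}E-\tfrac12h'(\Omega-I)h\big\}\,\mu_\tau(dh).
$$

It is therefore some $\text{Normal}(\bar a,\bar H)$. Suppose $\Omega\preceq C_0I$ with $C_0\ge1$. Completing the square on the support of $\mu_\tau$ gives

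$$
\bar H\succeq H_\tau/C_0,\qquad \bar a-a_\tau=H_\tau\{\Omega\,\mathrm{vec}E-(\Omega-I)\bar a\}. \tag{A.4}
$$

Given $u$, the posterior of $\Sigma$ concentrates at $\Sigma^*$, uniformly over $\|u\|\le\rho$. Fix $C_0$ large. By Assumption 3, with posterior probability tending to one the pair $(\tau,\Sigma)$ satisfies both $\Omega\preceq C_0I$ and

$$
\Pi_n(\|u\|\le\rho\mid\tau,\Sigma,W)>11/12 .
$$

Every Gaussian vector satisfies $\mathbb E\|h\|^4\le3(\mathbb E\|h\|^2)^2$. By the Paley–Zygmund inequality, $\|h\|^2$ exceeds half its mean with probability at least $1/12$. For such a pair we therefore have $\|\bar a\|^2+\mathrm{tr}\bar H\le C\rho^2$.

By (A.4), $\mathrm{tr}H_\tau\le C_1\rho^2$ for a constant $C_1$. Since $\|H_\tau\xi\|^2\le\xi'H_\tau\xi$, (A.3) and (A.4) also give $\|a_\tau\|=O_p(\rho)$, uniformly over these pairs.

*Step 3: the exponential moment.* Choose $R$ with $R/\rho\to\infty$ and $R^2=o(\sqrt n)$. By Step 2 we may condition the prior on

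$$
\{\mathrm{tr}H_\tau\le C_1\rho^2,\ \|a_\tau\|\le R/2,\ \|h\|\le R\}.
$$

For these $\tau$ and large $n$, Markov's inequality gives $\mu_\tau(\|h\|\le R)\ge1/2$. Consequently

$$
\Pi^\tau(\,\cdot\mid\|h\|\le R)\le2e^{R^2/2}\mu_\tau ,
$$

and the conditioned prior is a mixture of the measures on the left. The exponent in (4) equals $\xi'h$, where $\xi$ is a fixed linear combination of the four vectors in Step 1. By (A.3), the left side of (4) is at most

$$
\log2+\tfrac12R^2+\sup_\tau\big(\xi'a_\tau+\tfrac12\xi'H_\tau\xi\big)=O_p(1+R^2+R\log n)=o_p(\sqrt n).\qquad∎
$$

### Proof of Proposition 2: necessity

Suppose $\sqrt n\,\kappa_{\mathsf C}(r_n)$ stays away from zero along a subsequence. We work along it, and use the point mass at $f^*$ for all other $n$. Every prior below is concentrated on $\|u\|\le\rho$, so Assumption 3 holds.

It suffices to find, for each $n$, a prior and a sign such that

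$$
\Pi_n\{\pm b(u)\ge c\mid W\}\ge1-o(1) \tag{A.5}
$$

on an event whose probability is bounded away from zero. Indeed, Lemma 3(ii) then shows that the posterior of $\tilde\alpha$ puts mass at least $\Phi(c)-o_p(1)$ on one side of $G_n$, where $\Phi$ is the normal distribution function. This contradicts the BvM theorem.

If $\sqrt n\,r^2$ does not tend to zero, take the point mass at $u^{(1)}=u^{(2)}=(r/\sqrt2)(1,\dots,1)'$. It belongs to all three classes, and $b=\sqrt n\,r^2/2+O_p(r)$. This settles class $\mathsf R$. For the other classes we may now assume that $\rho^2=o(\sqrt n)$.

Let $d_\pm=(1,\pm1)'/\sqrt2$. We use priors of the form $u=\zeta d_\pm'$ with $\zeta\in\mathbb R^n$. For these, $\|u\|=\|\zeta\|$ and

$$
\mathrm{tr}(\widehat\Omega e'u)=\langle e\widehat\Omega d_\pm,\zeta\rangle,\qquad \sqrt n\,b(u)=\mp\big\{\langle ed_\pm,\zeta\rangle-\tfrac12\|\zeta\|^2\big\}. \tag{A.6}
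$$

Call observation $i$ *aligned* with $d\in\{d_+,d_-\}$ if $|e_i'd|\ge Z_i/\sqrt2$. Every observation is aligned with at least one of the two. On $\mathcal E_n$, the vector $z=e\widehat\Omega d$ satisfies $|z_i|\ge Z_i/2$ at every observation aligned with $d$.

Choose $x\le1/r$ at which the expression in the supremum defining $\kappa_{\mathsf C}(r)$ is at least half that supremum. Let $\kappa$ now denote its value at $x$, and write $T=T(x)$. Then $n\kappa^2\ge c$.

Steps 1 and 2 construct a symmetric law $\mu$ on $\|\zeta\|\le\rho$ and a direction $d$ such that

$$
\Psi_\mu(e\widehat\Omega d)\ge cn\kappa \tag{A.7}
$$

on a subset of $\mathcal E_n$ whose probability is bounded away from zero. In both constructions only the first $k$ coordinates of $\zeta$ can be nonzero. We use Cantelli's inequality in the following form. If a variable has mean $\bar m>0$ and variance at most $B\bar m$, then it exceeds $\bar m/2$ with probability at least $\bar m/(\bar m+4B)$.

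*Step 1: class $\mathsf L$.* Choose $d$ so that an observation is aligned and has $Z_i>x$ with probability at least $T/2$. Take $\mu$ from Lemma 2(ii), with

$$
\lambda=x/4,\qquad k=\lfloor x^2\rho^2/256\rfloor .
$$

This law is log-concave. We have $k\le n$ because $x\le1/r$, and $k\to\infty$ because $x^2\rho^2\ge n\kappa$.

Let $J$ be the set of aligned $i\le k$ with $Z_i>x$. Its size is binomial, with mean at least

$$
kT/2\ \ge\ cn\kappa^2/(r^2x^2)\ \ge\ cn\kappa^2 .
$$

With probability bounded away from zero, $|J|$ exceeds half its mean. On $\mathcal E_n$ we then have $|z_i|\ge2\lambda$ on $J$ and $\|z_J\|^2\ge x^2|J|/4\ge cn\kappa^2/r^2$. Lemma 2(ii) gives (A.7).

*Step 2: class $\mathsf A$.* Put

$$
w_i=\min(Z_i,1/r)\,1\{Z_i>x,\ i\text{ aligned with }d\},
$$

and choose $d$ so that $\theta=\mathbb Ew_i^2\ge\psi_r(x)^2/(2r^2)$. The definition of $\kappa$ and the bound $x\le1/r$ give

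$$
\theta\ge\frac{\kappa^2}{2r^2},\qquad\theta\ge\frac{x^2T}2,\qquad\frac{1-\log T}{x^2}\le\frac{r^2}\kappa,\qquad T\ge\kappa^2. \tag{A.8}
$$

Let $\eta=1/100$ and $t=\eta^2n\kappa^2/r^2$. Take $\mu$ from Lemma 2(i), with

$$
k=\lceil2t/\theta\rceil,\qquad\pi=T/2,\qquad v=r^2/(\eta\kappa).
$$

By (A.8), $k\le4\eta^2n+1\le n$.

The sum $\sum_{i\le k}w_i^2$ has mean at least $2t$ and variance at most $r^{-2}$ times its mean. Since $r^2t\ge c$, it exceeds $t$ with probability bounded away from zero. On that event, let $J\subseteq\{1,\dots,k\}$ be a minimal set with $\sum_{i\in J}w_i^2\ge t$. Each $w_i$ with $i\in J$ is at least $x$, so $|J|\le t/x^2+1$. By (A.8),

$$
|J|\le\eta^2n\kappa+1,\qquad |J|\log\frac1\pi\le\eta^2n\kappa+O(\log n),\qquad 2\pi k\le\frac{4t}{x^2}+1\le4\eta^2n\kappa+1 .
$$

The first bound gives $8v|J|\le\rho^2$ for large $n$. On $\mathcal E_n$ we also have $\|z_J\|\ge\sqrt t/2$. Lemma 2(i) therefore yields

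$$
\Psi_\mu(z)\ge\eta n\kappa\left(\tfrac14-\tfrac18-5\eta\right)-O(\log n).
$$

Since $n\kappa\ge c\sqrt n$, this is (A.7).

*Step 3: from fit to displacement.* Consider the two priors $u=\zeta d_\pm'$ with $\zeta\sim\mu$. Let

$$
L_\pm(\zeta)=L(\zeta d_\pm'),\qquad F_\pm=\log\int e^{L_\pm}d\mu .
$$

On the event in (A.7), Lemma 3(i) and (A.6) give $\max(F_+,F_-)\ge c_1\sqrt n$ for some $c_1>0$ and all large $n$.

Suppose that $F_+\ge F_-$, and let $Q$ be the posterior of $\zeta$ under the first prior. Each of the events

$$
\{L_+(\zeta)<F_+-\log n\},\qquad\{L_-(\zeta)>L_+(\zeta)+\log n\},\qquad\{L_-(-\zeta)>L_+(\zeta)+\log n\}
$$

has $Q$-probability at most $1/n$. This follows by integrating $e^{L_+-F_+}$ over the event, using the symmetry of $\mu$ for the third.

Put $y=e'\zeta\in\mathbb R^2$ and $l_\pm=d_\pm'\widehat\Omega y$. Outside the three events, Lemma 3(i) gives $l_+\ge c_1\sqrt n/2$ and $|l_-|\le2l_+$ for large $n$. Hence $\|\widehat\Omega y\|\le\sqrt5\,l_+$, so that $\|y\|\le3l_+$ and

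$$
\langle ed_+,\zeta\rangle=d_+'y\ge l_+-\|y\|/10\ge l_+/2 .
$$

By (A.6), $b\le-c_1/5$ with $Q$-probability at least $1-3/n$.

If instead $F_-\ge F_+$, the same argument gives $b\ge c_1/5$ under the second prior. For each $n$, one of these two cases carries at least half the probability of the event in (A.7). The corresponding prior, whose choice does not depend on the data, satisfies (A.5). ∎

### Proof of Corollary 1

If $\kappa_{\mathsf C}(r)=O(r^2)$, Proposition 2 shows that every $r_n=o(n^{-1/4})$ is safe.

Otherwise there are $r_{(k)}\to0$ with $\Lambda_k=\kappa_{\mathsf C}(r_{(k)})/r_{(k)}^2\to\infty$. Let $n_k=\lceil1/(r_{(k)}^4\Lambda_k)\rceil$. This tends to infinity because $\kappa_{\mathsf C}\le1$, and we may assume that it is increasing. Then $n_kr_{(k)}^4\to0$, whereas $n_k\kappa_{\mathsf C}(r_{(k)})^2\ge\Lambda_k$. Setting $r_{n_k}=r_{(k)}$, and $r_n=n^{-1/2}$ for other $n$, gives an unsafe sequence that is $o(n^{-1/4})$.

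It remains to note that, as $r\downarrow0$,

$$
\frac{\kappa_{\mathsf L}(r)}{r^2}\to\sup_{x>0}x^2\sqrt{T(x)},\qquad\frac{\kappa_{\mathsf A}(r)}{r^2}\to\sup_{x>0}\frac{x^2}{1-\log T(x)} .
$$

The second limit holds because $\psi_r(x)/r^2\to\infty$ whenever $T(x)>0$. The first supremum is finite exactly when $T(x)=O(x^{-4})$. The second is finite exactly when $Z_i$ is sub-Gaussian. ∎

### Proof of Corollary 2

If $T(x)\asymp x^{-q}$, then $\kappa_{\mathsf L}(r)\asymp r^{\min(q,4)/2}$.

In $\kappa_{\mathsf A}$, the range $x\le2$ contributes $O(r^2)$. For $2\le x\le1/r$, the two entries of the minimum have orders $r^2x^2/\log x$ and $rx^{1-q/2}$. The first of these increases in $x$ and the second decreases. They balance at $x\asymp\{r^{-1}\log(1/r)\}^{2/(q+2)}$, so

$$
\kappa_{\mathsf A}(r)\asymp r^{\frac{2q}{q+2}}\{\log(1/r)\}^{-\frac{q-2}{q+2}} .
$$

If $-\log T(x)\asymp x$, the first entry has order $r^2x$ and the second lies between $cre^{-Cx}$ and $Cre^{-cx}$. Hence $\kappa_{\mathsf A}(r)\asymp r^2\log(1/r)$.

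Each of these orders is regularly varying with positive index and is comparable to $n^{-1/2}$ at the stated critical rate. The result follows from Proposition 2. ∎

### Proof of Proposition 3

Put

$$
y=n^\vartheta,\qquad k_n=ny^{-q},\qquad\pi=sy^{-q},\qquad v=2s\,y^{-2}\log^2n .
$$

Then $\pi p=k_n$. The restrictions on $\vartheta$ imply that $\pi$, $v$, $\sqrt n/k_n$ and $vk_n/\sqrt n$ all tend to zero at polynomial rates.

Let $\zeta_j=-\sqrt{2s}\,\gamma_j$. Under the prior, which we denote by $\nu$, these are iid $\text{SS}(\pi,v)$. The rows of $u$ in group $j$ equal $\zeta_jd_-'/\sqrt s$, so $\|u\|=\|\zeta\|$. Let $w_j\in\mathbb R^2$ be $s^{-1/2}$ times the sum of the $e_i$ in group $j$, and let $z_j=w_j'\widehat\Omega d_-$. Then $\mathrm{tr}(\widehat\Omega e'u)=\langle z,\zeta\rangle$. On $\mathcal E_n$, for all $\zeta$,

$$
\langle z,\zeta\rangle-\|\zeta\|^2\ \le\ L\ \le\ \langle z,\zeta\rangle+C\|\zeta\|^2\log n. \tag{A.9}
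$$

The lower bound follows from the concavity of $\log\det$. The upper bound follows from Lemma 3(i) when $\|\zeta\|\le\sqrt n/12$. For larger $\zeta$, we have $|\langle z,\zeta\rangle|\le C\|\zeta\|^2$, and $L\le Cn\log n$ because $\det S(u)\ge\det(A\Sigma_0A')$.

*Part (i).* Since $v\log n\to0$, (A.9) gives, for large $n$,

$$
\int e^{L+\|\zeta\|^2/(8v)}d\nu\le\int e^{\langle z,\zeta\rangle+\|\zeta\|^2/(4v)}d\nu=\prod_j\big(1-\pi+\sqrt2\,\pi e^{vz_j^2}\big).
$$

Write $w_j=w_j^{\le}+w_j^{>}$, separating the observations according to whether $Z_i$ exceeds $\bar y=y/\log^3n$. Both parts have mean zero by symmetry. Bernstein's inequality and a union bound give

$$
\max_j\sqrt s\,\|w_j^{\le}\|=O_p\big(\sqrt{s\log n}+\bar y\log n\big),
$$

so $v\max_j\|w_j^{\le}\|^2\to_p0$. With probability tending to one, therefore, $vz_j^2\le1+8v\|w_j^{>}\|^2$ for all $j$.

Under either error law $T(x)\le Cx^{-q}$, so $\mathbb E\|w_j^{>}\|^2\le C\bar y^{2-q}$. The logarithm of the product is thus at most

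$$
4\pi p+8v\sum_j\|w_j^{>}\|^2=O_p(k_n\log^{3q}n).
$$

Also $\int e^Ld\nu\ge(1-\pi)^p\ge e^{-2k_n}$. By Markov's inequality, Assumption 3 holds with

$$
nr_n^2=vk_n\log^{3q+1}n=o(\sqrt n).
$$

*Part (ii).* This follows from part (i) and Corollary 1.

*Part (iii).* Let $J$ be the set of groups with $\sqrt s\,\|w_j\|>y$ and $|w_j'd_-|\ge\|w_j\|/\sqrt2$. Changing the sign of $V$ exchanges $d_+$ and $d_-$ and preserves the error law. Combining this with Lévy's inequality for symmetric vectors gives

$$
P(j\in J)\ge\tfrac12P(\sqrt s\,\|w_j\|>y)\ge\tfrac14P\big(\max_{i\le s}Z_i>y\big)\ge c\pi .
$$

Hence $|J|\ge ck_n$ with probability tending to one. On $\mathcal E_n$, each $j\in J$ has $z_j^2\ge y^2/(4s)$, so $vz_j^2\ge\frac12\log^2n$. By (A.9), for large $n$,

$$
\int e^Ld\nu\ \ge\ \prod_j\Big(1-\pi+\frac\pi2e^{vz_j^2/4}\Big)\ \ge\ n^{|J|}e^{-2k_n}\ \ge\ e^{k_n}.
$$

The posterior probability of $\{L<k_n/2\}$ is therefore at most $e^{-k_n/2}$.

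Since $q\ge3$, we have $\mathbb EZ_i^{8/3}<\infty$. The Marcinkiewicz–Zygmund law of large numbers then gives $\widehat\Omega-I=o_p(n^{-1/4})$. By Lemma 3(i) and (A.6), uniformly over $\|u\|\le\sqrt n\,r_n$,

$$
\sqrt n\,b(u)=\mathrm{tr}(e'u)-\tfrac12\|u\|^2=L(u)+o_p(\sqrt n).
$$

Together with part (i), this shows that $b(u)\ge k_n/(3\sqrt n)$ with posterior probability tending to one. Because $k_n/\sqrt n\to\infty$, Lemma 3(ii) gives

$$
\Pi_n\big(\alpha-\alpha^*>k_n/(4n)\mid W\big)\to_p1,
$$

and $k_n/n=n^{-q\vartheta}$. ∎
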